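\documentclass[11pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amssymb}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\hM}{\widehat{M}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of Spectral Recovery for Random Linear Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Place $n$ vertices at the points $1,\ldots,n$, and join each pair at distance at most $n/2$ independently with a fixed probability $p>0$. Rocha, Janssen and Kalyaniwalla showed that, with high probability, the second unit eigenvector of the adjacency matrix is within $O(n^{-1/2})$ of that of its expectation, up to sign, and that sorting its entries nearly recovers the order of the vertices. We give a short, self-contained proof. It uses one explicit eigenvector, and obtains the spectral gap by counting the ones in a band matrix. For the same model and algorithm, it also lowers their high-probability bound on the number of inverted pairs from $O(n^{9/5})$ to $O((n\log n)^{3/2})$.
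\end{abstract}

\maketitle

\section{Introduction}

In many networks the vertices have hidden positions, and edges tend to join vertices that lie near each other. When the positions are on a line, the task of finding their order from the edges is known as seriation. A standard approach is to sort the vertices by the entries of an eigenvector. For noiseless data this was analysed by Atkins, Boman and Hendrickson \cite{ABH}.

Rocha, Janssen and Kalyaniwalla \cite{RJK} studied a noisy instance, the random linear graph, in which vertices at distance at most $n/2$ are joined with a fixed probability $p>0$. Their main theorem says that, with probability at least $1-n^{-3}$, the second unit eigenvectors of the adjacency matrix and of its expectation are at distance $O(n^{-1/2})$, up to sign. They deduce three bounds on the number of pairs that the spectral order inverts. In this paper we prove all four results by a shorter route.

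Later work has moved to other models and algorithms. Natik and Smith \cite{NS} analyse the Fiedler vector of the Laplacian for a class of smooth graphons, by passing to a limit operator. In the dense case they bound the total displacement by $O(n^{5/3+\varepsilon})$, and they indicate how to adapt their argument to the present model. Janssen and Smith \cite{JS} and Janssen, Lin and Smith \cite{JLS} give multi-stage algorithms which, for suitable graphons with a sharp cutoff, are much more accurate than the bounds proved here. None of these papers is about the adjacency eigenvector, and we know of no earlier proof of the theorem of \cite{RJK} other than the original.

The difficult step in that proof is to separate the second eigenvalue of a band matrix $A$ from the rest of the spectrum. In \cite{RJK} the problem is reduced to two matrices of half the size, each of which is inverted and squared. One becomes a tridiagonal matrix with known spectrum. For the other, the characteristic polynomial is expanded in Chebyshev polynomials, and the roots of the resulting trigonometric equation are located.

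Our main observation is that none of the other eigenvalues has to be found. About three quarters of the entries of $A$ are ones, and the rest are zeros. So, to leading order, the squares of the eigenvalues add up to $3n^2/4$, and the largest square is at least $9n^2/16$. This leaves at most $3n^2/16$. A telescoping sum exhibits an eigenvalue close to $n/\pi$, and since
\[
\frac{2}{\pi^2}>\frac{3}{16},
\]
there is no room for another one of nearly that size.

The second simplification concerns the ordering. Putting the Euclidean bound back into the eigenvalue equation controls every entry of the eigenvector. This gives one inequality satisfied by every inverted pair, and it replaces the separate counting arguments of \cite{RJK}.

Several ingredients are borrowed. The plan of comparing the random eigenvector with a steep model eigenvector, and the cosine formula for the latter, are from \cite{RJK}. Bounding eigenvalues by subtracting known ones from a trace is a classical device, used for instance for quasi-random graphs \cite{CGW}. The perturbation step is the one-vector case of the Davis--Kahan argument \cite{DK}, and the noise is bounded by the usual net argument \cite{Ver}. Entrywise estimates based on the eigenvalue equation appear, in more delicate settings, in \cite{Mitra,AFWZ}. We prove everything we need from these sources. Beyond basic linear algebra, we quote only the inequalities of Weyl and Hoeffding.

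\section{The model and main results}

Let $n\ge2$ and $0<p\le1$, and let $b$ be either $\lfloor n/2\rfloor$ or $\lceil n/2\rceil-1$. The \emph{random linear graph} has vertices $1,\ldots,n$, and each pair with $0<|i-j|\le b$ is an edge with probability $p$, independently. There are no other edges. We allow both values of $b$ because \cite{RJK} defines the model with the first and computes with the second, for even $n$.

Let $A$ be the $n\times n$ matrix with $a_{ij}=1$ if $|i-j|\le b$ and $a_{ij}=0$ otherwise. The adjacency matrix $\hM$ of the graph has expectation
\[
M=p(A-I),
\]
called the \emph{model matrix}. We write $\|\cdot\|$ for the Euclidean and operator norms, and list eigenvalues as $\lambda_1\ge\lambda_2\ge\cdots$. For fixed $p$, the results also hold if the eigenvalues are listed by absolute value; see Section \ref{sec:random}.

Let $x$ and $\hx$ be unit eigenvectors for $\lambda_2(M)$ and $\lambda_2(\hM)$. An eigenvector is determined at best up to sign, just as the order is determined only up to reversal. We choose the signs so that
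\[
x_1\ge x_n\qquad\text{and}\qquad\langle x,\hx\rangle\ge0.
\]
The first result is \cite[Theorem 1]{RJK}, with the dependence on $p$ made explicit.

\begin{thm}\label{thm:main}
There is an absolute constant $C_0$ such that, with probability at least $1-n^{-3}$,
\[
\|x-\hx\|\le\frac{C_0}{p\sqrt n}.
\]
\end{thm}

The algorithm of \cite{RJK} lists the vertices in decreasing order of the entries of $\hx$. Call a pair $i<j$ \emph{inverted} if $\hx_i\le\hx_j$. Ties count as inversions, so it does not matter how the algorithm breaks them. The next theorem says that the two vertices of an inverted pair are close, and more so when they are far from the ends of the line.

\begin{thm}\label{thm:pairs}
Fix $p\in(0,1]$. There is a constant $C=C(p)$ such that, with probability at least $1-n^{-3}$, every inverted pair $i<j$ satisfies
\[
(j-i)\min\{j,\,n+1-i\}\le Cn^{3/2}\sqrt{\log n}.
\]
\end{thm}

Let $D$ be the number of inverted pairs. It bounds the Kendall distance between the spectral order and the true one. As in \cite{RJK}, let $D_{k,r}$ count the inverted pairs with $j-i\ge k$ and $i\ge r$. (The definition there is written for the opposite orientation, that is, for $-\hx$.)

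\begin{cor}\label{cor:count}
Fix $p\in(0,1]$. With probability at least $1-n^{-3}$ all of the following hold, with implied constants depending only on $p$.
\begin{enumerate}
\item[(a)] $D=O((n\log n)^{3/2})$. In particular, $D=O(n^{9/5})$.
\item[(b)] Every vertex is placed within $O(n^{3/4}(\log n)^{1/4})$ of its true position.
\item[(c)] For all $r=n^\alpha$ and $k=n^\beta$,
\[
D_{k,r}=O(n^{5-4\beta})\qquad\text{and}\qquad D_{k,r}=O(n^{(7-2\beta)/3}).
\]
In particular, $D_{k,r}=O(n^{5-2(\alpha+\beta)})$ when $\alpha\le\beta$.
\end{enumerate}
\end{cor}

Part (c) contains Theorems 2 and 3 of \cite{RJK}, and part (a) improves their Theorem 4. It also shows that Kendall's coefficient satisfies $\tau\ge1-2D/\binom n2=1-O(n^{-1/2}(\log n)^{3/2})$.

In Section \ref{sec:model} we find the second eigenvector of $A$ and the gap around its eigenvalue. Theorem \ref{thm:main} is proved in Section \ref{sec:random}. Theorem \ref{thm:pairs} and Corollary \ref{cor:count} are proved in Section \ref{sec:order}.

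\section{The second eigenvalue of the model matrix}\label{sec:model}

Put $h=\lceil n/2\rceil$, so that $h-1\le b\le n-h$. Define $\theta$ and $\lambda$ by
\begin{equation}\label{eq:theta}
\left(n-b-\tfrac12\right)\theta=\frac{\pi}{2},\qquad\lambda=\frac{1}{2\sin(\theta/2)},
\end{equation}
and define $u\in\mathbb{R}^n$ by
\[
u_j=-u_{n+1-j}=\cos\left(\left(j-\tfrac12\right)\theta\right)\qquad(1\le j\le h).
\]
For odd $n$ this is consistent, since then $h=n-b$ and $u_h=0$. The angles lie in $(0,\pi/2]$, so $u_1\ge u_2\ge\cdots\ge u_n$.

\begin{lem}\label{lem:vector}
$Au=\lambda u$.
\end{lem}

\begin{proof}
Reversing the indices preserves $A$ and changes the sign of $u$, so it is enough to check the rows $i\le h$. Such a row has its ones exactly in the columns $1,\ldots,i+b$. Put $m=n-b-i$, and note that $0\le m\le h$. By the antisymmetry of $u$,
\[
(Au)_i=\sum_{j\le i+b}u_j=-\sum_{j>i+b}u_j=\sum_{j\le m}u_j.
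\]
For $j\le h$ we have $u_j=\lambda\bigl(\sin(j\theta)-\sin((j-1)\theta)\bigr)$, so the last sum telescopes to $\lambda\sin(m\theta)$. By \eqref{eq:theta}, $m\theta=\pi/2-(i-\frac12)\theta$. Hence $(Au)_i=\lambda u_i$.
\end{proof}

The next lemma identifies $\lambda$ as the second eigenvalue and gives the gap at the same time.

\begin{lem}\label{lem:gap}
There is an absolute constant $n_0\ge5$ such that, for $n\ge n_0$,
\[
\lambda_1(A)>0.7n,\qquad 0.31n<\lambda_2(A)=\lambda<0.32n,\qquad|\lambda_i(A)|<0.3n\quad(i\ge3).
\]
\end{lem}

\begin{proof}
The number of ones in $A$ is $S=n^2-(n-b)(n-b-1)=(\frac34+o(1))n^2$. Writing $\one$ for the all-ones vector, we have
\[
\sum_i\lambda_i(A)^2=\operatorname{tr}A^2=S\qquad\text{and}\qquad\lambda_1(A)\ge\frac{\one^TA\one}{n}=\frac Sn.
\]
By Lemma \ref{lem:vector} and \eqref{eq:theta}, $A$ also has the eigenvalue $\lambda=(1/\pi+o(1))n$, which is smaller than $\lambda_1(A)$ for large $n$. The squares of the remaining $n-2$ eigenvalues therefore add up to at most
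\[
S-\frac{S^2}{n^2}-\lambda^2=\left(\frac3{16}-\frac1{\pi^2}+o(1)\right)n^2.
\]
Since $\frac3{16}-\frac1{\pi^2}<\frac3{16}-\frac1{10}<0.3^2$ and $0.31<\frac1\pi<0.32$, the lemma follows.
\end{proof}

Thus, for $n\ge n_0$, the eigenvalue $\lambda_2(M)=p(\lambda-1)$ is simple, it is at distance at least $pn/100$ from every other eigenvalue of $M$, and $x=u/\|u\|$.

\section{The second eigenvector of the random graph}\label{sec:random}

Let $E=\hM-M$. This matrix is symmetric with zero diagonal. Its entries above the diagonal are independent and have mean zero, and each takes values in an interval of length one. For any such variables $X_l$, Hoeffding's inequality \cite{Hoe} states that, for $s,t>0$,
\begin{equation}\label{eq:hoeffding}
\mathbb{P}\Bigl(\Bigl|\sum_lc_lX_l\Bigr|\ge t\Bigr)\le2e^{-2t^2/s}\qquad\text{whenever }\sum_lc_l^2\le s.
\end{equation}
Weyl's inequality \cite[Section 4.3]{HJ} states that $|\lambda_i(M+E)-\lambda_i(M)|\le\|E\|$ for all $i$.

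\begin{lem}\label{lem:noise}
$\mathbb{P}(\|E\|>4\sqrt n)\le e^{-n}$.
\end{lem}

\begin{proof}
Take a maximal set $\mathcal N$ of unit vectors at mutual distances greater than $1/4$. The balls of radius $1/8$ around them are disjoint and lie in a ball of radius $9/8$, so $|\mathcal N|\le9^n$. Choose a unit vector $w$ with $|w^TEw|=\|E\|$, and $v\in\mathcal N$ with $\|w-v\|\le1/4$. Then
\[
|w^TEw-v^TEv|=|(w-v)^TE(w+v)|\le\|E\|/2,
\]
and so $\|E\|\le2\max_{v\in\mathcal N}|v^TEv|$. For a fixed unit vector $v$, inequality \eqref{eq:hoeffding} applies to $v^TEv=\sum_{i<j}2v_iv_je_{ij}$ with $s=2$. Taking $t=2\sqrt n$ and summing over $\mathcal N$ bounds the probability by $2\cdot9^ne^{-4n}\le e^{-n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $n\ge n_0$, since smaller $n$ are covered by taking $C_0\ge2\sqrt{n_0}$. By Lemma \ref{lem:noise}, we have $\|E\|\le4\sqrt n$ with probability at least $1-e^{-n}\ge1-n^{-3}$. Suppose this holds, and put $\nu=\lambda_2(M)$ and $\mu=\lambda_2(\hM)$. By Weyl's inequality, $|\mu-\nu|\le4\sqrt n$.

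Write $\hx=ax+z$ with $z\perp x$ and $0\le a\le1$. The vector $z$ is a combination of eigenvectors of $M$ whose eigenvalues are at distance at least $pn/100$ from $\nu$. Hence
\[
\frac{pn}{100}\|z\|\le\|(M-\nu I)z\|=\|(M-\nu I)\hx\|=\|(\mu-\nu)\hx-E\hx\|\le8\sqrt n.
\]
Since $\|x-\hx\|^2=2(1-a)\le2(1-a^2)=2\|z\|^2$, we conclude that
\begin{equation}\label{eq:l2}
\|x-\hx\|\le\frac{1200}{p\sqrt n},
\end{equation}
as required.
\end{proof}

For fixed $p$ and large $n$, the shifts of at most $4\sqrt n$ in the eigenvalues are negligible beside $pn/100$. Lemma \ref{lem:gap} then shows that, on the event above, $\nu$ and $\mu$ are also the second largest eigenvalues in absolute value. So the two ways of listing eigenvalues give the same $x$ and $\hx$.

\section{Counting the inverted pairs}\label{sec:order}

A pair can be inverted only if the error in its two entries makes up for the drop of $x$ between them. We first bound the error, and then the drop.

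\begin{lem}\label{lem:entry}
Fix $p\in(0,1]$. There is a constant $C_1=C_1(p)$ such that, for all sufficiently large $n$, with probability at least $1-n^{-3}$,
\[
\max_i|\hx_i-x_i|\le\frac{C_1\sqrt{\log n}}{n}.
\]
\end{lem}

\begin{proof}
The unit vector $x$ is deterministic, and the entries in one row of $E$ are independent. So \eqref{eq:hoeffding} gives $\mathbb{P}(|(Ex)_i|\ge2\sqrt{\log n})\le2n^{-8}$ for each $i$. With probability at least $1-e^{-n}-2n^{-7}\ge1-n^{-3}$ we therefore have both $\|E\|\le4\sqrt n$ and $\max_i|(Ex)_i|\le2\sqrt{\log n}$. On this event \eqref{eq:l2} holds and $|\mu-\nu|\le4\sqrt n$, with $\mu$ and $\nu$ as before.

The equations $\hM\hx=\mu\hx$ and $\hM x=\nu x+Ex$ give
\[
\mu(\hx-x)=\hM(\hx-x)+Ex+(\nu-\mu)x.
\]
Every row of $\hM$ or $A$ has norm at most $\sqrt n$. By Cauchy--Schwarz and \eqref{eq:l2}, the entries of $\hM(\hx-x)$ are at most $1200/p$ in absolute value. Likewise $|x_i|=|(Ax)_i|/\lambda\le4/\sqrt n$. Thus
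\[
|\mu|\,|\hx_i-x_i|\le1200/p+2\sqrt{\log n}+16.
\]
Finally, $\mu\ge p(0.31n-1)-4\sqrt n\ge pn/4$ for large $n$.
\end{proof}

\begin{lem}\label{lem:steep}
If $n\ge n_0$ and $j\ge i+2$, then
\[
x_i-x_j\ge\frac{(j-i)\min\{j,\,n+1-i\}}{12\,n^{5/2}}.
\]
\end{lem}

\begin{proof}
Neither side changes when $(i,j)$ is replaced by $(n+1-j,\,n+1-i)$, so assume that $j\le n+1-i$. Then $m=\lfloor(i+j)/2\rfloor$ satisfies $j/2\le m\le h$ and $m-i\ge(j-i)/3$. As $u$ is nonincreasing,
\[
u_i-u_j\ge u_i-u_m=2\sin\frac{(m-i)\theta}2\,\sin\frac{(m+i-1)\theta}2.
\]
Both angles lie in $[0,\pi/2]$, where $\sin t\ge2t/\pi$. Since $\theta/\pi\ge1/(2n)$, we obtain
\[
u_i-u_j\ge\frac{(m-i)m}{2n^2}\ge\frac{(j-i)j}{12n^2}.
\]
It remains to divide by $\|u\|\le\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pairs}]
By enlarging $C$ we may assume that $n$ is large. We may also assume that $j\ge i+2$, since otherwise the left side of the claimed inequality is at most $n$. On the event of Lemma \ref{lem:entry}, an inverted pair satisfies
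\[
x_i-x_j\le(x_i-\hx_i)+(\hx_j-x_j)\le\frac{2C_1\sqrt{\log n}}{n}.
\]
Lemma \ref{lem:steep} now gives the theorem for any $C\ge24C_1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:count}]
We work on the event of Theorem \ref{thm:pairs}, and put $L=Cn^{3/2}\sqrt{\log n}$.

(a) An inverted pair has $j-i\le L/j$ or $j-i\le L/(n+1-i)$. In the first case each $j$ admits at most $L/j$ values of $i$, and the second case is symmetric. Hence
\[
D\le2L\sum_{j=1}^n\frac1j=O((n\log n)^{3/2}).
\]

(b) Since $j-i\le\min\{j,\,n+1-i\}$, every inverted pair has $j-i\le\sqrt L$. So a vertex $v$ is listed after all vertices smaller than $v-\sqrt L$ and before all vertices larger than $v+\sqrt L$. Its position therefore differs from $v$ by at most $\sqrt L$.

(c) If $D_{k,r}\ne0$, then $k\le\sqrt L$ by the proof of (b). Thus in every case
\[
k^4D_{k,r}\le L^2D=O(n^{9/2}(\log n)^{5/2})\qquad\text{and}\qquad k^{2/3}D_{k,r}\le L^{1/3}D=O(n^2(\log n)^{5/3}).
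\]
These quantities are $O(n^5)$ and $O(n^{7/3})$ respectively, which gives the two bounds. The last assertion holds because $5-4\beta\le5-2(\alpha+\beta)$ when $\alpha\le\beta$.
\end{proof}

\section{Concluding remarks}

The last theorem of \cite{RJK} constructs a unit vector within $O(n^{-1/2})$ of $x$ whose first $n^{4/5}$ entries are equal. So Theorem \ref{thm:main} alone cannot bound the number of inverted pairs by $o(n^{8/5})$. Corollary \ref{cor:count} goes below this because Lemma \ref{lem:entry} uses once more that $\hx$ is an eigenvector. We do not claim that its bounds are optimal.

The argument is short partly because it is fitted to this model. Lemma \ref{lem:vector} uses that every row of the band reaches an end of the line, and Lemma \ref{lem:gap} uses that the first two eigenvalues account for most of $\operatorname{tr}A^2$. We make no claim about narrower bands, where these properties can fail.

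\begin{thebibliography}{99}

\bibitem{AFWZ} E. Abbe, J. Fan, K. Wang and Y. Zhong, Entrywise eigenvector analysis of random matrices with low expected rank, \emph{Ann. Statist.} 48 (2020), 1452--1474.

\bibitem{ABH} J. E. Atkins, E. G. Boman and B. Hendrickson, A spectral algorithm for seriation and the consecutive ones problem, \emph{SIAM J. Comput.} 28 (1998), 297--310.

\bibitem{CGW} F. R. K. Chung, R. L. Graham and R. M. Wilson, Quasi-random graphs, \emph{Combinatorica} 9 (1989), 345--362.

\bibitem{DK} C. Davis and W. M. Kahan, The rotation of eigenvectors by a perturbation. III, \emph{SIAM J. Numer. Anal.} 7 (1970), 1--46.

\bibitem{Hoe} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{HJ} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd ed., Cambridge University Press, 2013.

\bibitem{JLS} J. Janssen, N. Lin and A. Smith, Convergence rates of ordering, testing and estimation procedures for graphons with fast boundary decay rates, arXiv:2605.27172 (2026).

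\bibitem{JS} J. Janssen and A. Smith, Reconstruction of line-embeddings of graphons, \emph{Electron. J. Stat.} 16 (2022), 331--407.

\bibitem{Mitra} P. Mitra, Entrywise bounds for eigenvectors of random graphs, \emph{Electron. J. Combin.} 16 (2009), R131.

\bibitem{NS} A. Natik and A. Smith, Consistency of spectral seriation, arXiv:2112.04408 (2021).

\bibitem{RJK} I. Rocha, J. Janssen and N. Kalyaniwalla, Recovering the structure of random linear graphs, arXiv:1704.03189 (2017). Theorem numbers refer to the arXiv version.

\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018, Chapter 4.

\end{thebibliography}

\end{document}
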